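# On Compression and Merging of Nested Justification Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested justification system can be turned into an ordinary one by compression or by merging. Marynissen et al. (2022) state that, for tree-like justifications, the two results are equivalent whenever all branch evaluations map finite branches to their last element and infinite branches to logical facts. We give a short proof in which one construction, used twice, replaces their shrinking and expanding operations. The statement needs a correction: as printed, it fails for an evaluation that inspects the first element of an infinite branch. We prove it under the original hypotheses for a merge that is amended only in its treatment of finite prefixes. For the unamended merge, it follows whenever the evaluations are also prefix-independent, as the Kripke-Kleene, well-founded and co-well-founded evaluations are.

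## 1 Introduction

*Justification theory* (Denecker et al. 2015) describes the semantics of rule-based languages by means of trees of reasons. The rules determine which trees can be built, and a *branch evaluation* determines which of them are convincing. In a *nested* justification system, the rules are distributed over a hierarchy of components, each with its own branch evaluation.

There are two ways to remove this hierarchy. *Compression* (Denecker et al. 2015) summarises each subsystem by new rules and substitutes these into the parent. *Merging* (Marynissen et al. 2022) keeps all rules and combines the branch evaluations instead. The main theorem of Marynissen et al. (2022, Theorem 6.1) asserts that the two agree for tree-like justifications if every evaluation maps finite branches to their last element and infinite branches to logical facts. We call such evaluations *admissible*.

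Their proof develops two transformations of justifications, shrinking and expanding. Each acts on one component at a time and passes through partly compressed systems. One then has to verify that shrinking preserves local completeness, that it preserves values, that it does not depend on the order of the steps, and that it undoes expanding.

Our starting point is a symmetry. Cut a branch wherever it visits the outermost component. In both systems, the value of the branch should depend only on where it starts and on how each piece ends. It is then enough to compare what the two systems can achieve within a *single* piece, and that comparison amounts to reading the definition of compression. One pasting argument, which does not need to know which system is which, gives both directions. No intermediate systems or inverse operations occur.

This paper makes three contributions, all for tree-like justifications and admissible evaluations.

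1. A small *counterexample* to the theorem as printed, showing that some correction is unavoidable.
2. A short proof of *equivalence* with no further hypothesis on the evaluations, for a merge amended in its treatment of finite prefixes.
3. As a consequence, equivalence for the *original* merge when the evaluations are prefix-independent. This covers every admissible evaluation that Marynissen et al. (2022) use in a component.

**Outline of the paper:** Sections 2 and 3 fix the terminology for ordinary and nested systems. Section 4 recalls compression. Section 5 recalls merging and gives the counterexample and the amendment. The equivalence is stated in Section 6, and Section 7 discusses related work. The appendices contain the proofs, which use no earlier results.

## 2 Preliminaries

We follow the notation of Marynissen et al. (2022). A *fact space* is a set $\mathcal F$ containing the *logical facts* $\mathcal L=\{\mathbf t,\mathbf f,\mathbf u\}$, ordered by $\mathbf f\le_t\mathbf u\le_t\mathbf t$. It carries an involution ${\sim}$ that exchanges $\mathbf t$ and $\mathbf f$ and fixes only $\mathbf u$. An *interpretation* is a map $\mathcal I:\mathcal F\to\mathcal L$ that commutes with ${\sim}$ and is the identity on $\mathcal L$. Fact spaces and rule bodies may be infinite, and we use the axiom of choice freely.

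**Definition 2.1.** A *justification frame* $\langle\mathcal F,\mathcal F_d,R\rangle$ consists of a fact space, a set $\mathcal F_d\subseteq\mathcal F\setminus\mathcal L$ of *defined* facts closed under ${\sim}$, and a set $R$ of *rules* $x\leftarrow A$ with $x\in\mathcal F_d$ and $\emptyset\ne A\subseteq\mathcal F$. The body $A$ is a *case* of $x$, and every defined fact must have a case. The facts in $\mathcal F_o=\mathcal F\setminus\mathcal F_d$ are *open*.

**Definition 2.2.** A *branch* is an infinite sequence of defined facts, or a finite non-empty sequence of defined facts followed by one open fact. A *branch evaluation* $\mathcal B$ assigns a fact, its *value*, to every branch of every frame. A frame with a branch evaluation is a *justification system*. We call $\mathcal B$

- *admissible* if it maps finite branches to their last element and infinite branches into $\mathcal L$;
- *prefix-independent* if infinite branches with a common suffix have the same value.

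Suppose each defined fact has a sign, with $x$ and ${\sim}x$ of opposite signs. Three standard admissible evaluations treat infinite branches as follows. The Kripke-Kleene evaluation $\mathcal B_{\rm KK}$ returns $\mathbf u$. The well-founded evaluation returns $\mathbf t$ on eventually negative branches, $\mathbf f$ on eventually positive ones, and $\mathbf u$ otherwise. The co-well-founded evaluation does the same with the signs exchanged. All three are prefix-independent.

**Definition 2.3.** A *justification for* $x\in\mathcal F_d$ is a rooted tree labelled with facts, with root label $x$, such that nodes with an open label are leaves and the labels of the children of a node with defined label $y$ form a case of $y$. Its *branches* are the label sequences of the maximal paths from the root.

Justifications are thus tree-like and locally complete. Every defined fact has one, since every defined fact has a case. Branches are taken from the root, as in the game description of Marynissen et al. (2020, Theorem 5.8). Remark B.3 deals with the convention in which they may start at any node labelled $x$.

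The *supported value* of $x\in\mathcal F_d$ in a system $\mathcal S$ with evaluation $\mathcal B$ is
$$\mathrm{SV}_{\mathcal S}(x,\mathcal I)=\max_{J\text{ for }x}\ \ \min_{\mathbf b\text{ branch of }J}\ \mathcal I(\mathcal B(\mathbf b)).$$
For open $x$ it is $\mathcal I(x)$. Two systems are *equivalent* if they have the same supported values.

**Definition 2.4.** For a set of facts $Y$, we write $x\Vdash_{\mathcal S}Y$ if $x$ has a justification in $\mathcal S$ all of whose branches have their value in $Y$.

This relation determines the supported values, because
$$\mathrm{SV}_{\mathcal S}(x,\mathcal I)\ge_t v\quad\text{iff}\quad x\Vdash_{\mathcal S}\{y\mid \mathcal I(y)\ge_t v\}.\tag{1}$$

## 3 Nested Justification Systems

A nested system is a finite tree of components, defined inductively.

**Definition 3.1.** A *nested justification system* is a tuple
$$\mathcal{JS}=\langle\mathcal F,\mathcal F_d,\mathcal F_{dl},R,\mathcal B,\{\mathcal{JS}^1,\dots,\mathcal{JS}^k\}\rangle,\qquad k\ge 0,$$
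such that:

1. $\langle\mathcal F,\mathcal F_{dl},R,\mathcal B\rangle$ is a justification system;
2. each *child* $\mathcal{JS}^i$ is a nested justification system, with fact space $\mathcal F^i\subseteq\mathcal F$ and defined facts $\mathcal F_d^i$;
3. $\mathcal F_d$ is the disjoint union of $\mathcal F_{dl},\mathcal F_d^1,\dots,\mathcal F_d^k$;
4. $\mathcal F^i\setminus\mathcal F_d^i\subseteq\mathcal F_o\cup\mathcal F_{dl}$ for each $i$, where $\mathcal F_o=\mathcal F\setminus\mathcal F_d$.

It is *admissible* if the evaluations of all its components are admissible.

The original definition also asks that the $\mathcal F^i$ cover $\mathcal F$, which we do not need. Admissible evaluations take only open values, so an admissible system is automatically *compressible* in the sense of Marynissen et al. (2022).

We call the facts in $\mathcal F_{dl}$ *local*, and those in $X=\mathcal F_d\setminus\mathcal F_{dl}$ *inner*. Condition 4 says that the open facts of a child are not inner. Hence, if one follows the rules, a run of consecutive inner facts stays within a single $\mathcal F_d^i$.

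**Example 3.2.** Let $\mathcal B_{\rm first}$ be the admissible evaluation that maps an infinite branch to $\mathbf t$ if its first element is positive, and to $\mathbf f$ otherwise. With $p,q,r,s$ positive, consider
$$\mathcal B_{\rm KK}:\left\{\begin{array}{l}s\leftarrow p;\quad r\leftarrow{\sim}q\\[2pt] \mathcal B_{\rm first}:\{\,p\leftarrow r;\quad q\leftarrow q\,\}\end{array}\right\},$$
where each rule $x\leftarrow y$ is accompanied by ${\sim}x\leftarrow{\sim}y$. The facts $r,s$ and their complements are local, and $p,q$ and their complements are inner. This system is admissible.

## 4 Compression-based Characterisation of Semantics for Nested Systems

Compression first turns each justification of a child into a single rule.

**Definition 4.1.** The *flattening* $\mathrm{Flat}(\mathcal S)$ of a justification system $\mathcal S$ is obtained by replacing its rules with all rules $x\leftarrow A$ in which $A$ is the set of values of the branches of some justification for $x$.

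In other words,
$$x\text{ has a case }A\subseteq Y\text{ in }\mathrm{Flat}(\mathcal S)\quad\text{iff}\quad x\Vdash_{\mathcal S}Y.\tag{2}$$

The flattened rules are then unfolded into the rules of the parent.

**Definition 4.2** (Denecker et al. 2015). For admissible $\mathcal{JS}$, the system $\mathrm{Compress}(\mathcal{JS})$ has fact space $\mathcal F$, defined facts $\mathcal F_d$, evaluation $\mathcal B$, and the following cases.

- The cases of an inner fact $y\in\mathcal F_d^i$ are its cases in $\mathrm{Flat}(\mathrm{Compress}(\mathcal{JS}^i))$.
- The cases of a local fact $x$ are the sets $(A\setminus X)\cup\bigcup_{y\in A\cap X}f(y)$, where $x\leftarrow A$ is in $R$ and each $f(y)$ is a case of $y$ as in the first item.

By admissibility, the cases in the first item consist of open facts of $\mathcal{JS}^i$. Therefore *no case of $\mathrm{Compress}(\mathcal{JS})$ contains an inner fact*.

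**Example 4.3** (Example 3.2 ctd.). Flattening the child gives $p\leftarrow r$ and ${\sim}q\leftarrow\mathbf f$. Unfolding gives $s\leftarrow r$ and $r\leftarrow\mathbf f$. The only branch from $s$ is $s\to r\to\mathbf f$, so the supported value of $s$ is $\mathbf f$ under every interpretation.

## 5 Merging-based Characterisation of Semantics for Nested Systems

Let $R^*$ be the union of the rules of all components. A branch *follows* $R^*$ if each fact after the first belongs to a case of its predecessor. Only these branches occur in justifications, so we specify merge evaluations only on them.

**Definition 5.1** (Marynissen et al. 2022). The *merge* is $\mathrm{Merge}(\mathcal{JS})=\langle\mathcal F,\mathcal F_d,R^*,\mathcal B^*\rangle$, where $\mathcal B^*$ maps finite branches to their last element. For an infinite branch $\mathbf b$, select the outermost component whose local facts occupy infinitely many positions of $\mathbf b$. If $\mathcal B'$ is its evaluation and $\mathbf b'$ is the subsequence of $\mathbf b$ at those positions, then $\mathcal B^*(\mathbf b)=\mathcal B'(\mathbf b')$.

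The selected component is well defined by induction: either $\mathbf b$ visits $\mathcal F_{dl}$ infinitely often, or it eventually stays in one $\mathcal F_d^i$.

**Example 5.2** (Example 4.3 ctd.). In the merge, the only branch from $s$ is
$$\mathbf b:\ s\to p\to r\to{\sim}q\to{\sim}q\to\cdots.$$
The child is selected, and $\mathbf b'$ is $p\to{\sim}q\to{\sim}q\to\cdots$. Since $p$ is positive, the supported value of $s$ is $\mathbf t$, whereas in the compression it is $\mathbf f$. So Theorem 6.1 of Marynissen et al. (2022) does not hold as printed.

The cause is that $\mathbf b'$ retains $p$ from an earlier, completed visit to the child, while compression evaluates each visit separately. The original argument that shrinking preserves values (Marynissen et al. 2022, Appendix D.1) tacitly identifies these two values. We now define a merge that also evaluates each visit separately.

Cut a branch at each local fact after its first position, keeping that fact as the end of one piece and the start of the next. We call the pieces *segments*. A segment thus runs from its first fact up to the next fact that is not inner, or forever if there is none.

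**Definition 5.3.** For admissible $\mathcal{JS}$, the system $\mathrm{Merge}^\circ(\mathcal{JS})=\langle\mathcal F,\mathcal F_d,R^*,\mathcal B^\circ\rangle$ is defined by induction on the nesting. Let $\mathcal B^\circ_i$ be the evaluation of $\mathrm{Merge}^\circ(\mathcal{JS}^i)$.

- The *exit* of a finite segment is its last element.
- The inner facts of an infinite segment form a branch $\mathbf c$ in a single $\mathcal F_d^i$. The *exit* of this segment is $\mathcal B_i^\circ(\mathbf c)$.

The *trace* $\mathrm{tr}(\mathbf b)$ is the first element of $\mathbf b$ followed by the exits of its successive segments. We put
$$\mathcal B^\circ(\mathbf b)=\mathcal B(\mathrm{tr}(\mathbf b)).$$

By induction, $\mathcal B^\circ$ is well defined and admissible. Indeed, if the $\mathcal B_i^\circ$ are admissible, then infinite segments have logical exits. The trace of a finite branch is a finite branch with the same last element, and the trace of an infinite branch is a branch that is infinite or ends in a logical fact.

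In Example 5.2, the segments of $\mathbf b$ are $s\to p\to r$ and $r\to{\sim}q\to{\sim}q\to\cdots$. Its trace is $s\to r\to\mathbf f$, the branch found in Example 4.3.

The amendment concerns finite prefixes only, as the next proposition shows. It is proved in Appendix A.

**Proposition 5.4.** *Let $\mathcal{JS}$ be admissible, let $\mathbf b$ be an infinite branch following $R^*$, and let $\mathcal B'$ and $\mathbf b'$ be as in Definition 5.1. Then $\mathcal B^\circ(\mathbf b)=\mathcal B'(\mathbf b'')$ for an infinite branch $\mathbf b''$ that has a common suffix with $\mathbf b'$. In particular, if all evaluations in $\mathcal{JS}$ are prefix-independent, then $\mathrm{Merge}^\circ(\mathcal{JS})=\mathrm{Merge}(\mathcal{JS})$.*

## 6 Equivalence of Compression- and Merging-Based Characterisations

In a branch of a justification in $\mathrm{Compress}(\mathcal{JS})$, only the first fact can be inner. Each segment is therefore a single step, and the branch is its own trace. This gives the symmetry on which the proof rests:
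$$\text{in both }\mathrm{Compress}(\mathcal{JS})\text{ and }\mathrm{Merge}^\circ(\mathcal{JS}),\text{ a branch }\mathbf b\text{ of a justification has value }\mathcal B(\mathrm{tr}(\mathbf b)).\tag{3}$$

The proof, given in Appendix B, has two steps. First, the two systems can confine the exit of the *first* segment to the same sets of facts. Second, any justification in either system can therefore be imitated in the other, segment by segment, without creating new traces.

**Theorem 6.1.** *Let $\mathcal{JS}$ be a nested justification system in which every branch evaluation maps finite branches to their last element and infinite branches to logical facts.*

1. *$\mathrm{Compress}(\mathcal{JS})$ and $\mathrm{Merge}^\circ(\mathcal{JS})$ have the same relation $\Vdash$, and hence are equivalent.*
2. *If the evaluations are moreover prefix-independent, then $\mathrm{Compress}(\mathcal{JS})$ and $\mathrm{Merge}(\mathcal{JS})$ are equivalent.*

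By Example 5.2, the additional hypothesis in the second part cannot be dropped.

## 7 Conclusion, in View of Related Work

For admissible evaluations, we have derived the equivalence of compression and the amended merge from a comparison of first segments and one pasting argument. The original merge is covered whenever the evaluations are prefix-independent, and can disagree with compression otherwise.

The closest work is that of Marynissen et al. (2022), to whom the merge and the equivalence statement are due. We know of no proof other than theirs. The trace of a branch is essentially what their shrinking does to that branch, and our pasting is a relative of their expanding. The simplification lies in making this one construction serve both directions, and in carrying only the relation $\Vdash$ through the induction.

The underlying ideas are familiar from games, where justifications correspond to strategies (Marynissen et al. 2020). The relation $\Vdash$ is a forcing relation, and comparing games by the sets of outcomes a player can force is standard in game logic (Pauly 2000; van Benthem 2002). Lemma B.2 is an invariance argument of that kind. Summarising a subgame by what strategies achieve at its boundary is also an established technique for parity games (Obdržálek 2003; Bojańczyk et al. 2014; Watanabe et al. 2021).

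Our pasting may use different rules for different occurrences of the same fact. It therefore does not address graph-like justifications, for which Marynissen et al. (2022) ask the corresponding question.

## Appendix A Proofs for Section 5

*Proof of Proposition 5.4.* We use induction on the nesting.

If $\mathbf b$ visits $\mathcal F_{dl}$ infinitely often, then $\mathcal B'=\mathcal B$. The trace of $\mathbf b$ is $\mathbf b'$, preceded by the first element of $\mathbf b$ if that element is inner. Take $\mathbf b''=\mathrm{tr}(\mathbf b)$.

Otherwise, $\mathbf b$ has an infinite last segment, whose inner facts form a suffix $\mathbf c$ of $\mathbf b$ in some $\mathcal F_d^i$. The trace is finite and ends in $\mathcal B_i^\circ(\mathbf c)$, so $\mathcal B^\circ(\mathbf b)=\mathcal B_i^\circ(\mathbf c)$. Definition 5.1 selects the same component for $\mathbf b$ and $\mathbf c$, and $\mathbf c'$ is a suffix of $\mathbf b'$. The induction hypothesis for $\mathbf c$ in $\mathcal{JS}^i$ provides $\mathbf b''$.

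The last assertion follows because $\mathcal B^\circ$ and $\mathcal B^*$ also agree on finite branches. ∎

## Appendix B Proof of Theorem 6.1

The theorem follows from two lemmas. Fix an admissible $\mathcal{JS}$, and write $\mathcal C=\mathrm{Compress}(\mathcal{JS})$ and $\mathcal M=\mathrm{Merge}^\circ(\mathcal{JS})$. Let $\mathcal C^i$ and $\mathcal M^i$ be the corresponding systems for the children.

For a justification $J$ in $\mathcal S\in\{\mathcal C,\mathcal M\}$, let $\mathrm{Ex}(J)$ be the set of exits of the first segments of its branches. We write $x\rhd_{\mathcal S}Y$ if $x$ has a justification $J$ in $\mathcal S$ with $\mathrm{Ex}(J)\subseteq Y$.

### B.1 Comparing First Segments

**Lemma B.1.** *If $\Vdash_{\mathcal C^i}$ and $\Vdash_{\mathcal M^i}$ coincide for every $i$, then $\rhd_{\mathcal C}$ and $\rhd_{\mathcal M}$ coincide.*

*Proof.* Segments in $\mathcal C$ are single steps, so $x\rhd_{\mathcal C}Y$ just says that $x$ has a case in $\mathcal C$ contained in $Y$.

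Let $x\in\mathcal F_d^i$ be inner. Take a justification $J$ for $x$ in $\mathcal M$ and delete everything below the nodes whose label is not inner. The result is a justification in $\mathcal M^i$. Its branches are the first segments of $J$, and their values are the exits of those segments. Every justification for $x$ in $\mathcal M^i$ arises in this way, since its leaves with a label in $\mathcal F_{dl}$ can be extended by arbitrary justifications. By the hypothesis and (2),
$$x\rhd_{\mathcal M}Y\iff x\Vdash_{\mathcal M^i}Y\iff x\Vdash_{\mathcal C^i}Y\iff x\rhd_{\mathcal C}Y.$$

Let $x$ be local. A justification $J$ for $x$ in $\mathcal M$ consists of a rule $x\leftarrow A$ of $R$ and a justification at each defined child of the root. The set $\mathrm{Ex}(J)$ is the union of $A\setminus X$ and the sets $\mathrm{Ex}$ of the justifications at the inner children. Hence $x\rhd_{\mathcal M}Y$ holds iff some rule $x\leftarrow A$ of $R$ satisfies
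$$A\setminus X\subseteq Y\qquad\text{and}\qquad y\rhd_{\mathcal M}Y\ \text{ for all }y\in A\cap X.$$
By the inner case, the second condition says that each $y\in A\cap X$ has a case $f(y)\subseteq Y$ in $\mathcal C$. By Definition 4.2, such $A$ and $f$ exist iff $x$ has a case in $\mathcal C$ contained in $Y$. ∎

### B.2 Pasting Segments

**Lemma B.2.** *Let $\mathcal S,\mathcal S'$ be $\mathcal C,\mathcal M$ in either order, and suppose that $x\rhd_{\mathcal S}Y$ always implies $x\rhd_{\mathcal S'}Y$. Then $x\Vdash_{\mathcal S}Y$ always implies $x\Vdash_{\mathcal S'}Y$.*

*Proof.* Let $J$ be a justification for $x$ in $\mathcal S$, with root $n_0$. By (3), it suffices to find a justification $J'$ for $x$ in $\mathcal S'$ each of whose branches has the same trace as some branch of $J$.

For each node $n$ of $J$ with a defined label, let $J_n$ be the subtree at $n$. The hypothesis, applied to the set $\mathrm{Ex}(J_n)$, gives a justification $K_n$ in $\mathcal S'$ for the same fact with
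$$\mathrm{Ex}(K_n)\subseteq\mathrm{Ex}(J_n).$$

Form the disjoint union of the $K_n$. Consider each node $v$ at which a first segment of some $K_n$ ends and whose label $z$ is defined. Then $z\in\mathrm{Ex}(J_n)$. As $z$ is not logical, it is the exit of a finite first segment of $J_n$, which ends at a node $m$ labelled $z$. Choose such an $m$, and redirect the edge entering $v$ to the root of $K_m$.

That root is also labelled $z$, so every node keeps the same set of successor labels. Unravelling the resulting graph into a tree from the root of $K_{n_0}$ therefore gives a justification $J'$ for $x$ in $\mathcal S'$.

Take a branch of $J'$, with segments $\sigma_0,\sigma_1,\dots$. By construction, it passes through the roots of $K_{n_0},K_{n_1},\dots$ for certain nodes $n_j$ of $J$, and $\sigma_j$ is a first segment of $K_{n_j}$. We match each $\sigma_j$ with a segment in $J$ that starts at $n_j$ and has the same exit.

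- If $\sigma_j$ is not the last segment, take the segment from $n_j$ to $n_{j+1}$ that was used to redirect the edge.
- If $\sigma_j$ is the last segment, its exit is open and belongs to $\mathrm{Ex}(K_{n_j})\subseteq\mathrm{Ex}(J_{n_j})$. Take any first segment of $J_{n_j}$ with that exit. It is infinite or ends in a leaf.

These segments join up to a maximal path from $n_0$, that is, to a branch of $J$ with the same trace. ∎

*Proof of Theorem 6.1.* We prove the first part by induction on the nesting. The induction hypothesis, which is vacuous if $k=0$, is the hypothesis of Lemma B.1. So $\rhd_{\mathcal C}$ and $\rhd_{\mathcal M}$ coincide. By Lemma B.2, applied in both orders, $\Vdash_{\mathcal C}$ and $\Vdash_{\mathcal M}$ coincide, and equivalence follows from (1). The second part follows from the first and Proposition 5.4. ∎

**Remark B.3.** Marynissen et al. (2022) allow justifications to be forests, and their definitions can be read as evaluating the branches from *every* node labelled $x$. The second part of Theorem 6.1 also holds under that reading.

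Indeed, for an admissible, prefix-independent evaluation, both readings give the same relation $\Vdash$. In one direction, pass to the subtree at one node labelled $x$. In the other, a branch from a lower node is a suffix of a branch from the root, and so has the same value. This applies to the component evaluations, and also to $\mathcal B^*$, which inherits prefix-independence from them. Thus (1) and (2) remain valid, and flattened cases still consist of open facts. The proof uses nothing else about supported values or flattening.
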